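# A Stretched-Exponential Lower Bound for 2-Wasserstein Approximation via Semidefinite-Representable Potentials, with Nearly Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to approximate the 2-Wasserstein distance is to restrict its dual problem to potentials that are convex by construction. We prove an unconditional lower bound for potentials described by a semidefinite program together with arbitrary three-dimensional convex constraints. These include input-convex neural networks of any depth, weights and activations. For every small $\delta>0$ and all large $d$, there is a distribution on $\mathbb R^d$ whose log-density has Hessian within $\delta$ of $-I$, whose squared distance to the standard Gaussian is at least $cd$, and for which potentials of size up to $\exp(cd^{1/5})$ recover at most a $\delta$ fraction of that squared distance. Here $c>0$ depends only on $\delta$. The gradients of these potentials miss the target by at least a quarter of the distance, although a sparse polynomial potential of degree six gives the optimal map to relative squared error $\delta$. The same pair defeats sum-of-squares certificates of degree $cd$, and spectrally normalized Lipschitz networks of size $\exp(cd^{1/5})$. The main ingredient is a pseudo-coupling between the Gaussian and a log-concave spin glass that changes only a small fraction of the coordinates.

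## 1 Introduction

By Brenier's theorem, optimal transport with quadratic cost is an optimization problem over convex functions. Taghvaei and Jalali (2019) proposed to solve it over a tractable subclass, with input-convex neural networks (ICNNs; Amos et al., 2017) as the main example. They left semidefinite-representable functions (Helton and Nie, 2010) and related classes to future work. Their approach has since been widely used; see, e.g., Makkuva et al. (2020).

The method is useful when a class of moderate size detects the distance between the distributions of interest, a property called restricted approximability (Bai et al., 2019). A natural test case is a Gaussian source and a well-conditioned log-concave target. Both are easy to sample, the optimal map is bi-Lipschitz, and its Hermite expansion converges at a dimension-free rate. If ICNNs fell short here, one might hope that semidefinite programming would supply the missing potentials. We show that it does not.

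### 1.1 This Paper

**Methodology:** A representation of a convex function $f$ contains a proof of the inequality $f(x)+f^\star(y)\ge\langle x,y\rangle$. We construct a *pseudo-coupling* of two distributions: it behaves like a coupling on squares of low-degree polynomials, but costs much less than any true coupling. We then show that no small proof can exclude it. Section 2 defines the representations and proofs that we consider.

**Theoretical Properties:** For a suitable nearly Gaussian target, representations of size $\exp(cd^{1/5})$ detect an arbitrarily small fraction of the distance to the Gaussian (Theorem 3.1). For a suitable strongly log-concave target and size $\exp(d^{1/11})$, the fraction is polynomially small in $d$ (Theorem 3.2). Sections 3.2 and 3.3 treat transport maps, sums of squares and Lipschitz networks.

**Practical Implications:** The bounds concern the exactly solved population problem, so more data or better training cannot remove them. Section 4 discusses what they exclude and what they leave open. All proofs are in the appendices.

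### 1.2 Background on Optimal Transport Theory

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|_p$ for $L^p$ norms. These are taken under $\gamma$ unless stated otherwise, with the Frobenius norm on matrices. A measure $e^{-W}dx$ is $\alpha$-strongly log-concave if $W-\frac\alpha2|\cdot|^2$ is convex. The letter $C$ denotes absolute constants.

Let $\mathbb W_2^2(\mu,\nu)=\inf\frac12\mathbb E|X-Y|^2$ and $\mathbb W_1(\mu,\nu)=\inf\mathbb E|X-Y|$, where $(X,Y)$ ranges over couplings. Put
$$\operatorname{val}(F,G)=\int\left(\tfrac12|x|^2-F\right)d\mu+\int\left(\tfrac12|y|^2-G\right)d\nu .$$
If $F(x)+G(y)\ge\langle x,y\rangle$ for all $x,y$, then $\operatorname{val}(F,G)\le\mathbb W_2^2(\mu,\nu)$. Equality holds for $(f,f^\star)$ when $f$ is convex and $\nabla f$ pushes $\mu$ to $\nu$. For a class $\mathcal F$ of convex functions, the approximation of Taghvaei and Jalali is
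$$\mathbb W_{2,\mathcal F}^2(\mu,\nu)=\sup_{f\in\mathcal F}\operatorname{val}(f,f^\star).$$

If $f$ is $\alpha$-strongly convex and $S(x)\in\partial f(x)$, then $f(x)+f^\star(y)-\langle x,y\rangle\le|S(x)-y|^2/(2\alpha)$. Hence every coupling satisfies
$$\operatorname{val}(f,f^\star)\ \ge\ \tfrac12\mathbb E|X-Y|^2-\tfrac1{2\alpha}\mathbb E|S(X)-Y|^2. \tag{1}$$

## 2 Restricted Potentials and Their Certificates

**Definition 2.1.** A *representation of size $N$* of a function $f$ is a formula
$$f(x)=\inf\{t:\ z=(x,t,w)\in\mathcal A,\ \ M(z)\succeq0,\ \ c_j(z)\in\mathcal C_j\ \ (1\le j\le N)\}.$$
Here $\mathcal A$ is an affine space of any finite dimension, and $M$ is an affine map into the symmetric matrices of order $N$. Each $c_j$ is an affine map into $\mathbb R^3$, and each $\mathcal C_j\subset\mathbb R^3$ is an arbitrary convex set. The class $\mathcal S_N$ consists of the closed proper convex $f$ such that $f$ or $f^\star$ has a representation of size $N$.

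The coefficients are unrestricted. Since $\mathcal S_N$ is closed under conjugation, $\mathbb W^2_{2,\mathcal S_N}$ is symmetric in its arguments.

**Input-convex Neural Networks.** In an ICNN, relax each equation "output = activation(input)" to an inequality. This is a convex constraint in $\mathbb R^2$. The weights between hidden units are nonnegative and the activations are nondecreasing, so minimizing the final output recovers the network. Thus an ICNN with $N$ neurons belongs to $\mathcal S_N$. Two-input maxima and log-sum-exp gates are covered in the same way. So are maxima of convex quadratics and value functions of linear, second-order cone, exponential cone and semidefinite programs.

The proofs use only the following consequence of representability.

**Definition 2.2.** A pair of Borel functions $F,G:\mathbb R^d\to(-\infty,\infty]$ has a *certificate of size $N$* if, wherever both are finite,
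$$F(x)+G(y)-\langle x,y\rangle=\operatorname{tr}\big(A(x)B(y)\big)+\sum_{j=1}^NK_j(x,y).$$
Here $A(x),B(y)\succeq0$ have order $N$, and each $K_j$ is a nonnegative kernel of rank at most four. No regularity of $A,B,K_j$ is required. Let $\operatorname{Cert}_N(\mu,\nu)$ be the supremum of $\operatorname{val}(F,G)$ over integrable pairs with such a certificate.

**Lemma 2.3.** For distributions with finite second moments, $\mathbb W_{2,\mathcal S_N}^2\le\operatorname{Cert}_{N+1}+1$.

The proof is in Appendix B.1.

## 3 Theoretical Properties

### 3.1 Failure of Restricted Approximability

The following two theorems are proved in Appendix B.5.

**Theorem 3.1.** For every $\delta\in(0,1/5]$ there is $c>0$ with the following property. For all sufficiently large $d$, there is a centered distribution $\nu=e^{-W}dx$ on $\mathbb R^d$, with $W\in C^{1,1}$ and
$$(1-\delta)I\preceq\nabla^2W\preceq(1+\delta)I\quad\text{a.e.},$$
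such that:

1. $\mathbb W_2^2(\gamma,\nu)\ge cd$.
2. For every $N\le\exp(cd^{1/5})$,
$$\max\left\{\mathbb W_{2,\mathcal S_N}^2(\gamma,\nu),\ \operatorname{Cert}_N(\gamma,\nu)\right\}\le\delta\,\mathbb W_2^2(\gamma,\nu).$$
3. The optimal map $T$ from $\gamma$ to $\nu$ satisfies $\|T-\mathrm{id}-\nabla p\|_2^2\le\delta\|T-\mathrm{id}\|_2^2$ for a multilinear polynomial $p$ of degree six with at most $d/c$ monomials.
4. There is a convex $f_\natural$ with $\operatorname{val}(f_\natural,f_\natural^\star)\ge(1-\delta)\mathbb W_2^2(\gamma,\nu)$. Its gradient is computed by a fixed-point iteration with contraction factor $1/2$ and at most $d/c$ arithmetic operations per step.

So a good convex potential exists and is cheap to evaluate. The obstruction is the size of a certificate for it.

The loss becomes polynomial if we drop the upper bound on the Hessian.

**Theorem 3.2.** For all sufficiently large $d$, there is a centered $\frac12$-strongly log-concave $\nu_0$ with $\mathbb W_2^2(\gamma,\nu_0)\ge d/(C\log^{24}d)$ and
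$$\mathbb W_{2,\mathcal S_N}^2(\gamma,\nu_0)\le d^{-1/250}\,\mathbb W_2^2(\gamma,\nu_0)\qquad\text{for all }N\le\exp(d^{1/11}).$$

### 3.2 Approximate Transport Maps

In the next two corollaries, $\nu$ is the distribution of Theorem 3.1, $c$ may be decreased, and $N\le\exp(cd^{1/5})$. Their proofs are in Appendix B.6.

**Corollary 3.3.** Let $(\mu,\mu')$ be $(\gamma,\nu)$ or $(\nu,\gamma)$. If $f\in\mathcal S_N$ and $S$ is a measurable selection of $\partial f$ defined $\mu$-almost everywhere, then
$$\mathbb W_2(S\#\mu,\mu')\ge\tfrac14\mathbb W_2(\mu,\mu').$$

### 3.3 Sums of Squares and Lipschitz Networks

**Corollary 3.4.**

1. Let $F$ be a polynomial of degree at most $cd$, and let $G$ be real-valued and $\nu$-integrable. If $x\mapsto F(x)+G(y)-\langle x,y\rangle$ is a sum of squares for every $y$, then $\operatorname{val}(F,G)\le\delta\,\mathbb W_2^2(\gamma,\nu)$.
2. Let $f:\mathbb R^d\to\mathbb R$ be a layered network with $N$ neurons, weight matrices of operator norm at most one, and coordinatewise 1-Lipschitz activations. Then $\left|\int f\,d\gamma-\int f\,d\nu\right|\le3\sqrt\delta\;\mathbb W_1(\gamma,\nu)$.

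### 3.4 The Hard Distribution and Its Pseudo-coupling

Let $D$ be an integer larger than an absolute constant, with $D\le d^{1/20}$. Set
$$R=\log D,\qquad\tau=R^{-12},\qquad\theta=\tau/\sqrt D,\qquad\varepsilon=2D^{-1/12},$$
$$n=\lfloor d/6\rfloor,\qquad k=4\lfloor d/(4D^6)\rfloor,\qquad\ell=\lfloor c_0n/D^5\rfloor,\qquad s=\tau\sqrt{6n},$$
where $c_0$ is a small absolute constant. As $D\to\infty$, uniformly in $d$, we have $k\log D=o(\ell)$ and $\varepsilon d=o(s^2)$.

Let $E$ be a 6-uniform hypergraph on $[d]$ with signs $\sigma_e=\pm1$, and write $y_e=\prod_{i\in e}y_i$. With $Q=[-R,R]^d$, define
$$\phi(y)=\theta\sum_{e\in E}\sigma_ey_e,\qquad h(y)=\sum_{e\in E}\log(1+\theta\sigma_ey_e)\quad(y\in Q),\qquad d\nu_0\propto\mathbf 1_Q\exp(h)\,d\gamma .$$

**Proposition 3.5.** One can choose $E$ and $\sigma$ so that the following hold.

1. There are $Dn$ distinct edges. Exactly $6n$ vertices have degree $D$, and the others are isolated. Moreover, $\sup_Q\|\nabla^2\phi\|_{\rm op}\le CR^{-7}$.
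2. There are linear functionals $\Lambda_y$ on the polynomials in $x$ of degree at most $k$, continuous in $y\in Q$, with
$$\Lambda_y1=1,\qquad\Lambda_yx=(1-\varepsilon)y,\qquad 0\le\Lambda_y|x|^2-(1-\varepsilon)|y|^2\le2\varepsilon d,$$
and $\Lambda_y(p^2)\ge0$ whenever $\deg p\le k/2$.
3. For $\deg p\le k$, we have $\left|\int\Lambda_yp\,d\nu_0(y)-\int p\,d\gamma\right|\le3\exp(-\ell)\|p\|_2$.

Thus $\Lambda_y$ imitates the conditional law of a Gaussian vector given $y\sim\nu_0$, at transport cost $O(\varepsilon d)$. We will see that every true coupling costs at least $s^2/C$.

The construction, in Appendix B.2, resamples an $\varepsilon$ fraction of the coordinates. Choosing them so as to remove the bias of $\nu_0$ amounts to solving a sparse system of parity constraints. Low-degree squares cannot refute such a system.

**Theorem 3.6.** Let $\nu$ be any centered distribution with $\int|y|^4d\nu\le9d^2$. If $\log(Nd)\le d^{1/5}/D^2$, then
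$$\operatorname{Cert}_N(\gamma,\nu)\le\mathbb W_2^2(\nu_0,\nu)+C\varepsilon d.$$
The same bound holds for $\operatorname{val}(F,G)$ when $(F,G)$ satisfies the sum-of-squares condition of Corollary 3.4 with $\deg F\le k$.

The proof is in Appendices B.3 and B.4.

## 4 Practical Implications

### 4.1 Growing the Discriminator

Taghvaei and Jalali suggest enlarging the class of potentials during training. Suppose the generator has law $\gamma$ and the data have the law $\nu$ of Theorem 3.1. Then every stage of such a schedule within $\mathcal S_N$ reports at most a $\delta$ fraction of the true loss, until $N$ exceeds $\exp(cd^{1/5})$. Composing the generator once with the learned map reduces the distance by a factor of at most four.

### 4.2 Scope of the Bounds

The bounds are worst-case and asymptotic. The hard distribution comes from the probabilistic method, and the constants are far from practical sizes. We do not know the optimal exponent in place of $1/5$.

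The results do not cover unconstrained networks in minimax solvers, convexity imposed only at sample points, or compositions of several gradient maps. Parts 3 and 4 of Theorem 3.1 show that models without a small certificate can represent a good solution on this instance.

## 5 Prior Art

**Lower Bounds for Convex Networks.** Hertrich and Loho (2024) bound the size of piecewise-linear ICNNs by linear extension complexity, for exact or uniform approximation of support functions of polytopes. Bakaev et al. (2025) prove depth lower bounds for ReLU ICNNs. Fawzi (2021) and Song and Parrilo (2021) prove Gaussian-average lower bounds for linear programs and for products of small semidefinite cones. Their hard object is the semidefinite cone itself, which has a small representation in our model.

**Semidefinite Lifts.** Lemma 2.3 is a version of the factorization theorem of Gouveia et al. (2013). Lee et al. (2015) first transferred sum-of-squares lower bounds to general semidefinite lifts. Exponential bounds for approximation were obtained by Kothari and Lin (2026) and in the preprint [BI].

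Lemma B.1 is a Gaussian analogue of Theorem 3.4 of [BI], which concerns the Boolean cube. That statement, and the idea of spending the noise in several rounds, are due to that work. We include a proof of the version we need. Its $L^4$ step follows the heat-smoothing argument of Mendel and Naor (2014). The rescaling in Lemma B.2 is in the spirit of Briët et al. (2015).

**Pseudo-distributions and Transport.** Mula and Nouy (2024) develop moment and sum-of-squares hierarchies for optimal transport. Our positivity argument is that of Grigoriev (2001) and Schoenebeck (2008) for parity constraints; see also Kothari et al. (2017).

The new ingredient is Proposition 3.5. There, pseudo-distributions indexed by a strongly log-concave variable average to the Gaussian, up to an exponentially small error. The two marginals are not required to share their low-order moments.

## Appendix A: Background Results

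We write $\mathrm e$ for Euler's number and $e$ for edges.

**(F1)** (Bakry et al., 2014.) An $\alpha$-strongly log-concave $\rho$ has Poincaré constant at most $1/\alpha$. It also satisfies
$$\mathbb W_2^2(\rho',\rho)\le\frac1\alpha\mathrm{KL}(\rho'\|\rho)\le\frac1{2\alpha^2}\int\Big|\nabla\log\frac{d\rho'}{d\rho}\Big|^2d\rho',$$
the second inequality for locally Lipschitz density ratios.

**(F2)** (Caffarelli, 2000.) If $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I$, the optimal map from $\mathrm e^{-V}dx$ to $\mathrm e^{-W}dx$ is $\sqrt{\beta/\alpha}$-Lipschitz.

**(F3)** (Gaussian hypercontractivity.) If $\deg p\le j$, then $\|p\|_4\le3^{j/2}\|p\|_2$ and $\|p\|_2\le3^j\|p\|_1$.

**(F4)** (Royen, 2014.) If $\gamma'$ is a centered Gaussian measure, $\psi$ is even and log-concave, and $Q$ is symmetric and convex, then $\int_Q\psi\,d\gamma'\ge\gamma'(Q)\int\psi\,d\gamma'$.

**(F5)** (Bilu and Linial, 2006.) Let $M$ be symmetric, with zero diagonal and rows of $\ell_1$ norm at most $D$. Suppose $\lambda\le D$ and $|u^\top Mv|\le\lambda|u||v|$ for all 0/1 vectors with disjoint supports. Then $\|M\|_{\rm op}\le C\lambda(1+\log(D/\lambda))$.

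**(F6)** (Stein, 1970, Chapter III.) Let $O_z$ be the Ornstein–Uhlenbeck operator, which multiplies the $j$th Hermite component by $\mathrm e^{-jz}$. On the sector $|\arg z|<\pi/4$, it is a holomorphic family of contractions of $L^4(\gamma)$.

**(F7)** Let $\mathcal P$ be a compact convex set of dimension at most four, and let $\zeta\in(0,1)$. There are $z\in\mathcal P$ and a polytope $\mathcal P'$ with at most $(C/\zeta)^4$ facets such that $\mathcal P\subset\mathcal P'\subset z+(1+\zeta)(\mathcal P-z)$. Indeed, put $\mathcal P$ in John's position and take the supporting halfspaces along a $\zeta/10$-net of directions.

## Appendix B: Proofs

### B.1 Proof of Lemma 2.3

Certificates can be transposed, so we may assume that $f$ itself has a representation. Let $\mathcal Z$ be its feasible set and $\Phi=(M,c_1,\dots,c_N)$. Put $\mathcal K=\mathcal K_0\times\prod_jc_j(\mathcal Z)$, where $\mathcal K_0$ is the smallest face of the semidefinite cone containing $M(\mathcal Z)$. Then $\mathcal Z=\operatorname{aff}\mathcal Z\cap\Phi^{-1}(\mathcal K)$, and $\Phi$ maps the relative interior of $\mathcal Z$ into that of $\mathcal K$.

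Fix $y\in\operatorname{dom}f^\star$. The affine function $t+f^\star(y)-\langle x,y\rangle$ is nonnegative on $\mathcal Z$. It is therefore constant on the fibers of $\Phi$ in $\operatorname{aff}\mathcal Z$, and factors through $\Phi$. The relative-interior condition and Fenchel duality (Rockafellar, 1970, Theorem 31.1) extend the factor to an affine function nonnegative on $\mathcal K$. Splitting it over the product gives, for $z=(x,t,w)\in\mathcal Z$,
$$t+f^\star(y)-\langle x,y\rangle=\operatorname{tr}(M(z)B(y))+\sum_j\lambda_{j,y}(c_j(z))+\beta_y .$$
Here $B(y)\succeq0$, $\beta_y\ge0$, and $\lambda_{j,y}$ is affine and nonnegative on $c_j(\mathcal Z)$.

For each $x\in\operatorname{dom}f$, choose a feasible point with $t=t_x\le f(x)+1$. Each $\lambda_{j,y}(c_j(z))$ is then a nonnegative kernel of rank at most four, and so is $\beta_y+f(x)+1-t_x$. Hence $(f+1,f^\star)$ has a certificate of size $N+1$. ∎

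### B.2 Proof of Proposition 3.5

Take six disjoint parts of $[d]$, each of size $n$. Let $E$ be the union of $D$ independent uniform perfect matchings of these parts, each edge having one vertex in each part. Choose the signs independently and uniformly. Steps 1, 2 and 5 impose four events in total, each failing with probability at most $1/10$.

**Step 1: Expansion.** Fix a set $J$ of $j$ edge labels and expose its $6j$ vertices one at a time. Each repeats an earlier vertex with conditional probability at most $2j/n$. There are at most $(\mathrm eDn/j)^j$ such sets. So, writing $V(J)$ for the covered vertices, for $a\ge0$,
$$\mathbb E\,\#\{J:|J|=j,\ |V(J)|\le(6-a)j\}\le\left[\frac{64\,\mathrm eDn}{j}\Big(\frac{2j}n\Big)^{a}\right]^j. \tag{2}$$

For $a=6/5$ the bracket is at most $CD(j/n)^{1/5}$. If $c_0$ is small, we may therefore assume that every nonempty $J$ with $|J|\le\ell$ covers more than $4.8|J|$ vertices. In particular, the edges are distinct.

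Such a $J$ has at least $2|V(J)|-6|J|\ge3.6|J|$ vertices of degree one. Discarding at most three vertices from each edge gives the following property.

> **(X)** Let $|J|\le\ell$, and choose $S_e\subset e$ with $|S_e|\ge3$ for each $e\in J$. Then at least $0.6|J|$ vertices of $\bigcup_eS_e$ have degree one in $J$.

**Step 2: The Hessian.** Let $U,U'$ be nonempty subsets of two different parts, of sizes $\alpha\le\beta$. Let $m(U,U')$ count the edges meeting both. Its mean is $\bar m=D\alpha\beta/n$. Following Friedman et al. (1989), we first show that, simultaneously for all such pairs,
$$m(U,U')\le u:=20\max\{\bar m,\sqrt{D\alpha\beta}\}. \tag{3}$$

If $\beta\ge D\alpha$, this follows from $m(U,U')\le D\alpha$. Otherwise put $\xi=\sqrt{D\alpha/\beta}\ge1$. Chernoff's bound applies to sums of independent hypergeometric variables, so (3) fails with probability at most $(\mathrm e\bar m/u)^u$. Moreover,
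$$u\log\frac u{\mathrm e\bar m}\ge20\beta\xi\Big(1+\log_+\frac n{\xi\beta}\Big)\ge20\beta\Big(1+\log\frac n\beta\Big).$$
There are at most $30(\mathrm en/\beta)^{2\beta}$ pairs with a given $\beta$. A union bound proves (3).

Now fix signs $w_i=\pm1$ on the other four parts. Consider the sum of $\sigma_e\prod_iw_i$ over edges meeting $U$ and $U'$, where $i$ ranges over the other four vertices of $e$. Hoeffding's inequality and a union bound over $15\cdot2^{6n}$ choices bound all these sums by $4\sqrt{n\,m(U,U')}$ in absolute value. They are also bounded by $m(U,U')$. Use the first bound when $\bar m$ attains the maximum in (3), and the second otherwise. Either way, the sum is at most $C\sqrt{D\alpha\beta}$.

Apply (F5) to the symmetric block of $\nabla^2\phi$ belonging to each pair of parts. At every corner of $Q$ this gives
$$\|\nabla^2\phi\|_{\rm op}\le C\theta R^4\sqrt D\log D=CR^{-7}.$$
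The Hessian is affine in each coordinate, so the bound holds throughout $Q$. This proves part 1.

**Step 3: The functionals.** Let $\gamma_1$ be the standard normal law and $\mu_R$ its conditioning on $[-R,R]$. For large $D$, we have $\gamma_1\ge(1-\varepsilon)\mu_R$ and $1-\varepsilon\le\int y^2d\mu_R\le1$.

Define independent triples $(x_i,y_i,b_i)$ as follows. Draw $y_i\sim\mu_R$ and an independent uniform sign $b_i$. If $b_i=-1$, *erase* the coordinate with probability $2\varepsilon$. For an erased coordinate, draw $x_i$ independently from $(\gamma_1-(1-\varepsilon)\mu_R)/\varepsilon$. Otherwise put $x_i=y_i$. Write $\mathbb E_0$ for expectation under this law.

Then $x\sim\gamma$. With $\kappa=1/\varepsilon-1$, we also have
$$\mathbb E_0[\,y_i(1-\kappa b_i)\mid x_i\,]=0. \tag{4}$$
Indeed, the weight $1-\kappa b_i$ integrates to $1-\varepsilon(1+\kappa)=0$ over the event of no erasure. On the event of erasure, $y_i$ is centered and independent of $x_i$.

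For each edge, put
$$P_e=\sum_{S\subset e,\ |S|\ge3}\ \prod_{i\in S}(1-\kappa b_i)\prod_{i\in e\setminus S}\kappa b_i .$$
The same sum over all $S\subset e$ equals one. Hence $P_e-1$ is a combination of characters $b_S=\prod_{i\in S}b_i$ with $|S|\ge4$. The absolute values of its coefficients sum to at most $(1+2\kappa)^6\le\sqrt D$. Define
$$\psi_e=\frac{\theta\sigma_ey_e\,(P_e-1)}{1+\theta\sigma_ey_e},\qquad\Lambda_yp=\mathbb E_0\Big[p(x)\sum_{H\subset E,\ |H|\le2k}\ \prod_{e\in H}\psi_e\ \Big|\ y\Big].$$

**Step 4: Positivity.** Fix $y\in Q$. Since $|\theta y_e|\le R^{-6}/\sqrt D$, the absolute coefficients of $\psi_e$ sum to at most one. So $\psi_e$ is the mean of a random signed character $\iota_eb_{S_e}$ with $S_e\subset e$ and $|S_e|\ge3$. Choosing these independently, it suffices to prove part 2 when $\psi_e=\iota_eb_{S_e}$ for every $e$.

Let $\partial H$ be the symmetric difference of the sets $S_e$, $e\in H$, and let $\iota_H=\prod_{e\in H}\iota_e$. By (X), $|\partial H|\ge0.6|H|$ when $|H|\le\ell$. Since $4k\le\ell$, the map $\partial$ is injective on sets of size at most $2k$. Integration against $\sum_{|H|\le2k}\iota_Hb_{\partial H}$ therefore sends $b_U$ to $\iota_H$ if $U=\partial H$ for such an $H$, and to zero otherwise.

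For sets of size at most $k/2$, write $U\sim U'$ if $U\triangle U'=\partial H$ with $|H|\le2k$. This relation is transitive. Indeed, if $H$ and $H'$ witness two successive relations, then $|\partial(H\triangle H')|\le k$, so $|H\triangle H'|\le2k$. Also $\iota_{H\triangle H'}=\iota_H\iota_{H'}$. The moment matrix is thus block diagonal with blocks of the form $vv^\top$, and is positive semidefinite.

After fixing the auxiliary randomness used for erasure and resampling, $x_i$ is a function of $b_i$. A polynomial of degree at most $k/2$ in $x$ then has degree at most $k/2$ in $b$. Hence $\Lambda_y(p^2)\ge0$.

Every nonempty $H$ in the sum has $|\partial H|\ge2$. So $\Lambda_y$ agrees with $\mathbb E_0[\,\cdot\mid y]$ on functions of one coordinate. This gives the rest of part 2.

**Step 5: The Gaussian marginal.** Put $Z=\mathbb E_0\exp(h(y))$. Expanding the product gives $Z\int\Lambda_yp\,d\nu_0=\mathbb E_0[p(x)\Omega]$, where
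$$\Omega=\sum_{J\subset E}\theta^{|J|}\sigma_J\Omega_J,\qquad\Omega_J=\prod_{e\in J}y_e\sum_{H\subset J,\ |H|\le2k}\ \prod_{e\in H}(P_e-1),$$
and $\sigma_J=\prod_{e\in J}\sigma_e$. Fix $U\subset[d]$ with $|U|=k$.

Suppose first that $1\le|J|\le\ell$. If $H\subset J$ and $|H|>2k$, then by (X) every character in $\prod_{e\in H}(P_e-1)$ contains a bit outside $U$. That bit is independent of $y$, of $x_U$ and of the other bits. We may therefore drop the restriction on $|H|$ and obtain
$$\mathbb E_0[\Omega_J\mid x_U]=\mathbb E_0\Big[\prod_{e\in J}y_eP_e\ \Big|\ x_U\Big].$$
Expand each $P_e$ by its definition. By (X), each resulting term has a coordinate $i$ that appears only through the factor $y_i(1-\kappa b_i)$. The conditional expectation vanishes by (4).

It follows that $\mathbb E_0[\Omega\mid x_U]=1+r_U$, where
$$r_U=\sum_{|J|>\ell}\theta^{|J|}\sigma_J\,\mathbb E_0[\Omega_J\mid x_U].$$
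A term here vanishes unless all degree-one vertices of $J$ lie in $U$, because the $y_i$ are centered. Surviving terms thus have $|V(J)|\le(6|J|+k)/2\le5|J|$.

We have $|\Omega_J|\le R^{6|J|}D^{Ck}$ and $\binom dk\le D^{Ck}$. The $\sigma_J$ are orthonormal. Averaging over the signs and then applying (2) with $a=1$ gives
$$\mathbb E\sum_{|U|=k}\|r_U\|_2^2\le D^{Ck}\sum_{j>\ell}(128\,\mathrm eD\theta^2R^{12})^j=D^{Ck}\sum_{j>\ell}(128\,\mathrm eR^{-12})^j\le\frac{\mathrm e^{-2\ell}}{10}.$$
So we may assume $\sum_U\|r_U\|_2^2\le\mathrm e^{-2\ell}$.

Grouping Hermite monomials writes any $p$ of degree at most $k$ as an orthogonal sum of functions $p_U(x_U)$. By Cauchy–Schwarz,
$$\Big|\mathbb E_0[p\,\Omega]-\int p\,d\gamma\Big|\le\mathrm e^{-\ell}\|p\|_2 .$$
Taking $p=1$ gives $|Z-1|\le\mathrm e^{-\ell}$. Dividing by $Z$ proves part 3. ∎

### B.3 Two Lemmas on Matrix-valued Functions

**Lemma B.1.** Let $A$ be a measurable function on $\mathbb R^d$ whose values are matrices of order $r$ with $0\preceq A\preceq I$. Let $L\ge2+\log r$ and $0<\varepsilon\le1$. There is a symmetric matrix polynomial $\Sigma$ with $\|O_\varepsilon A-\Sigma\|_2\le\mathrm e^{-L}$ such that every $v^\top\Sigma v$ is an average of sums of squares of polynomials of degree at most $CL^5/\varepsilon^2$.

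*Proof.* Put $m=\lceil8L\rceil$ and $a=\varepsilon/m^2$.

*Removing one square.* For $0\preceq\Theta\preceq I$, write $\operatorname{mass}\Theta=\int\operatorname{tr}\Theta\,d\gamma$ and $\operatorname{Ent}\Theta=\int\operatorname{tr}(\Theta\log\Theta)\,d\gamma$. The operators $O_t$, $t\ge0$, preserve the mass and the constraints $0\preceq\Theta\preceq I$.

The scalar inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$, expanded in two eigenbases, gives
$$\operatorname{tr}(P\log P-P\log P'-P+P')\ge\|P^{1/2}-P'^{1/2}\|_F^2 .$$
Let $(X,X')$ be the Gaussian pair that defines $O_a$, and take $P=\Theta(X')$ and $P'=O_a\Theta(X)$. Conditional means minimize squared error, so
$$\operatorname{Ent}\Theta-\operatorname{Ent}O_a\Theta\ \ge\ \operatorname{mass}\left[O_a\Theta-(O_a\Theta^{1/2})^2\right]. \tag{5}$$
The bracket is a conditional variance and lies between $0$ and $I$.

Suppose $\operatorname{mass}\Theta\ge\mathrm e^{-3L}$. Jensen's inequality gives $-4L\operatorname{mass}\Theta\le\operatorname{Ent}O_t\Theta\le0$ for all $t$. So one of $m$ successive applications of $O_a$ lowers the entropy by at most half the mass. By (5), for some $t\le ma$,
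$$O_t\Theta=(O_aB)^2+\Theta',\qquad0\preceq B,\Theta'\preceq I,\qquad\operatorname{mass}\Theta'\le\tfrac12\operatorname{mass}\Theta .$$
Start from $A$, whose mass is at most $\mathrm e^L$, and repeat on the remainder. After at most $m$ rounds the mass is below $\mathrm e^{-3L}$. Applying the unused time gives
$$O_\varepsilon A=\sum_{i\le m}O_{t_i}\left[(O_aB_i)^2\right]+\Theta,\qquad\|\Theta\|_2\le\mathrm e^{-3L/2}. \tag{6}$$

*Approximating in $L^4$.* We claim that if $|b|\le1$, then $O_ab$ is within $\exp(-qa^2/4\pi)$ in $L^4$ of a polynomial of degree at most $q$. By duality, it suffices to bound $\Psi(a)$, where $\Psi(z)=\int\chi\,O_zb\,d\gamma$ and $\chi$ is a unit vector of $L^{4/3}$ annihilating these polynomials.

By (F6), $|\Psi|\le1$ on the sector $|\arg z|<\pi/4$. By $2\pi i$-periodicity, the bound also holds for $\operatorname{Re}z>\pi$. There $\Psi$ is a power series in $\mathrm e^{-z}$ vanishing to order greater than $q$. Schwarz's lemma gives $|\Psi|\le\mathrm e^{-\pi q}$ on $\operatorname{Re}z=2\pi$.

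Hence $\Psi(z)\exp(qz^2/4\pi)$ is bounded by one on the boundary of the triangle $\{|\arg z|<\pi/4,\ \operatorname{Re}z<2\pi\}$. The maximum principle proves the claim.

Take $q=\lceil20\pi L/a^2\rceil$ and apply the claim entrywise. This gives symmetric polynomial matrices $\hat B_i$ with $\|\hat B_i-O_aB_i\|_4\le\mathrm e^{-4L}$, so that $\|\hat B_i^2-(O_aB_i)^2\|_2\le3\mathrm e^{-4L}$.

Put $\Sigma=\sum_iO_{t_i}[\hat B_i^2]$. By (6), its error is at most $\mathrm e^{-3L/2}+3m\mathrm e^{-4L}\le\mathrm e^{-L}$. Mehler's formula writes $O_t$ as an average of affine substitutions, so $\Sigma$ has the required form. ∎

**Lemma B.2.** Suppose $\Gamma(x,y)=F(x)+G(y)-\langle x,y\rangle$ has a certificate of size $N$, and $\Gamma\le\Delta$ on a finite product $\mathcal X\times\mathcal Y$, where $\Delta\ge2$. Then, on this product,
$$\Gamma(x,y)+\beta(y)=\operatorname{tr}(A(x)B(y)),$$
where $0\le\beta\le1$, the order is $r\le(CN\Delta)^5$, $0\preceq A\preceq I$, $B\succeq0$, and $\operatorname{tr}B\le2r\Delta$.

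*Proof.* Write $K_j(x,y)=\langle a_j(x),b_j(y)\rangle$ in $\mathbb R^4$. Apply (F7) to $\operatorname{conv}a_j(\mathcal X)$ with $\zeta=1/(N\Delta)$, obtaining $z_j$ and $\mathcal P_j'$. The affine function $\langle\cdot,b_j(y)\rangle+\zeta\langle z_j,b_j(y)\rangle$ is nonnegative on $\mathcal P'_j$. By Farkas' lemma, it is a nonnegative combination of the facet inequalities and the constant one.

Append these factorizations to the matrix part as diagonal blocks. The added terms sum to $\beta(y)\in[0,1]$, because $0\le K_j\le\Delta$.

Restrict all matrices to the span of the ranges of the $A(x)$, and let $r$ be its dimension. Let $\bar A$ maximize the determinant on $\operatorname{conv}A(\mathcal X)$. First-order optimality gives $\operatorname{tr}(\bar A^{-1}A(x))\le r$, while $\operatorname{tr}(\bar AB(y))\le\Delta+1$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}/r$ and $B$ by $r\bar A^{1/2}B\bar A^{1/2}$. ∎

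### B.4 Proof of Theorem 3.6

Let $X\sim\gamma$, let $(Y_0,Y)$ be an optimal coupling of $\nu_0$ and $\nu$, and abbreviate $\Lambda=\Lambda_{Y_0}$. Proposition 3.5, applied to $|x|^2$, gives $(1-3\varepsilon)d\le\mathbb E|Y_0|^2\le2d$. It therefore suffices to prove
$$\mathbb EF(X)+\mathbb EG(Y)\ge\mathbb E\langle Y_0,Y\rangle-C\varepsilon d. \tag{7}$$
Note that $|\mathbb E\langle Y_0,Y\rangle|\le3d$. Also, positivity, part 3 of Proposition 3.5 and (F3) give
$$\mathbb E(\Lambda p)^2\le\mathbb E\Lambda(p^2)\le2\|p\|_2^2\qquad(\deg p\le k/2). \tag{8}$$

**Sums of squares.** Shift $F$ and $G$ by opposite constants so that $\mathbb EG(Y)=0$. Since $Y$ is centered, $F\ge0$. Positivity gives $\Lambda F+G(Y)\ge(1-\varepsilon)\langle Y_0,Y\rangle$. Also, by (F3),
$$\mathbb E\Lambda F\le(1+3^{k+1}\mathrm e^{-\ell})\,\mathbb EF(X)\le(1+\varepsilon)\,\mathbb EF(X).$$
This proves (7).

**General certificates.** We may assume the left side of (7) is at most $4d$, and shift so that $\mathbb EF(X)=\mathbb EG(Y)\le2d$. Both marginals are centered, so $F,G\ge-2d$.

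We first round to finitely many points. The nonnegative function $F(x)+2d+|x|^2$ has mean at most $7d$, so it exceeds $d^{10}$ with probability at most $7d^{-9}$. Send the points where it does to one point where it is at most $7d$. Partition the other points into finitely many Borel sets on which $x$ and $F$ vary by at most $1/2$, and send each set to one of its points.

This defines $x\mapsto\hat x$. Define $y\mapsto\hat y$ in the same way. The fourth-moment bounds give
$$\mathbb EF(\hat X)\le\mathbb EF(X)+1,\quad\mathbb EG(\hat Y)\le\mathbb EG(Y)+1,\quad\mathbb E|\hat X-X|^2\le1,\quad\mathbb E|\hat Y-Y|^2\le1 .$$

Apply Lemma B.2 with $\Delta=3d^{10}$. Then apply Lemma B.1 to $x\mapsto A(\hat x)$ with $L=\log(4r\Delta)\le C\log(Nd)$. The hypothesis on $N$ makes the degree bound of that lemma at most $k/4$. Thus $\deg\Sigma\le k/2$ and $\Lambda\Sigma\succeq0$.

Let $\mathcal T$ be $O_\varepsilon$ followed by orthogonal projection onto the polynomials of degree at most $k/2$. It is an $L^2$ contraction that preserves constants and means, and $\mathcal Tx=\mathrm e^{-\varepsilon}x$. Moreover, $\|\mathcal T[A(\hat x)]-\Sigma\|_2\le\mathrm e^{-L}$.

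Apply $\Lambda\mathcal T$ in the variable $x$ to the identity of Lemma B.2, with second argument $\hat Y$:
$$\Lambda\mathcal T[F(\hat x)]+G(\hat Y)-\langle\Lambda\mathcal T\hat x,\hat Y\rangle+1\ \ge\ -2r\Delta\,\big\|\Lambda(\mathcal T[A(\hat x)]-\Sigma)\big\|_F .$$
Now take expectations.

- By (8), the right side has mean at least $-1$.
- By part 3 of Proposition 3.5, the first term has mean at most $\mathbb EF(\hat X)+3\mathrm e^{-\ell}d^{10}\le\mathbb EF(X)+2$.
- By (8), $\Lambda\mathcal T\hat x$ differs from $\mathrm e^{-\varepsilon}(1-\varepsilon)Y_0$ by at most $\sqrt2$ in $L^2$.

These estimates prove (7) with error $C(\varepsilon d+\sqrt d)$. Finally, $\sqrt d\le\varepsilon d$. ∎

### B.5 Proof of Theorems 3.1 and 3.2

Fix $\eta\in(0,1/100]$. Here $o(\cdot)$ refers to $D\to\infty$ with $\eta$ fixed, uniformly in $d\ge D^{20}$. We take $D$ large in terms of $\eta$.

**Step 1: The target.** On $Q$, differentiating $\log(1+z)-z$ edge by edge gives
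$$|\partial_i(h-\phi)|\le C\tau^2R^{11}=C\tau/R,\qquad\|\nabla^2(h-\phi)\|_{\rm op}\le C\tau^2R^{10}. \tag{9}$$
Thus $\eta_0:=\sup_Q\|\nabla^2h\|_{\rm op}=o(1)$, and we may assume $\eta_0\le\eta/2$. Define
$$g(y)=\max_{w\in Q}\Big\{h(w)-\frac\eta2|y-w|^2\Big\},\qquad d\nu\propto\exp(g)\,d\gamma .$$
The function $g+\frac\eta2|\cdot|^2$ is convex, and its gradient is Lipschitz with constant $\eta^2/(\eta-\eta_0)\le2\eta$. Hence $\|\nabla^2g\|_{\rm op}\le\eta$ a.e.

Both $\nu$ and $\nu_0$ are even and $\frac12$-strongly log-concave. By the Poincaré inequality, they satisfy the moment condition of Theorem 3.6.

Let $\Pi$ be the projection onto $Q$. The maximizer $w=w(y)$ satisfies
$$w=\Pi\big(y+\nabla h(w)/\eta\big),\qquad\nabla g(y)=\eta(w-y). \tag{10}$$
The first equation is a fixed-point equation for a map with contraction factor at most $1/2$.

**Step 2: The gradient of $g$.** Let $X\sim\gamma$. Orthogonality of distinct monomials gives $\|\partial_i\phi\|_2\le\tau$ and $\|\nabla\phi\|_2=s$. Clipping is odd, so the same orthogonality gives $\|\nabla\phi(\Pi X)-\nabla\phi(X)\|_2=o(s)$. By (9),
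$$\|\nabla h(\Pi X)-\nabla\phi(X)\|_2=o(s).$$
Equation (10) gives $|w(X)-\Pi X|\le2|\nabla h(\Pi X)|/\eta$. Since $\eta_0=o(1)$, also $\|\nabla h(w(X))-\nabla\phi(X)\|_2=o(s)$.

Again by (10), $|\nabla g(X)-\nabla h(w)|=\eta\operatorname{dist}(X+\nabla h(w)/\eta,\,Q)$. Replacing $\nabla h(w)$ by $\nabla\phi(X)$ inside the distance costs $o(s)$ in $L^2$. Coordinate $i$ then contributes at most
$$(|X_i|-R/2)_++\frac{(\partial_i\phi(X))^2}{2R\eta^2}$$
to the distance. By (F3), this has $L^2$ norm $o(\tau)$. Therefore
$$\|\nabla g-\nabla\phi\|_2=o(s),\qquad\|\nabla g-\nabla h\circ\Pi\|_2=o(s). \tag{11}$$

**Step 3: The optimal map.** Write the optimal map from $\gamma$ to $\nu$ as $T=\mathrm{id}+v$. Applying (F2) in both directions shows that $\nabla v$ is symmetric with $\|\nabla v\|_{\rm op}\le\eta$ a.e. Put $v_0=\nabla\phi/6$ and $u=v-v_0$. We use the inner product $\langle a,b\rangle_{H^1}=\int(\langle a,b\rangle+\langle\nabla a,\nabla b\rangle)\,d\gamma$.

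Integration by parts under $\nu$, with the field $u\circ T^{-1}$, gives
$$\int\langle T-\nabla g(T),u\rangle\,d\gamma=\int\operatorname{tr}\big(\nabla u\,(I+\nabla v)^{-1}\big)\,d\gamma .$$
Subtracting $\int\langle x,u\rangle\,d\gamma=\int\operatorname{tr}\nabla u\,d\gamma$ yields
$$\langle v,u\rangle_{H^1}=\int\langle\nabla g(T),u\rangle\,d\gamma+\int\operatorname{tr}\big(\nabla u\,(\nabla v)^2(I+\nabla v)^{-1}\big)\,d\gamma .$$

The components of $v_0$ lie in the fifth Hermite level. Hence $\langle v_0,u\rangle_{H^1}=\int\langle\nabla\phi,u\rangle\,d\gamma$ and $\|v_0\|_{H^1}=s/\sqrt6$. Subtracting, and using (11) and $|\nabla g(T)-\nabla g|\le\eta|v|$, we get $\|u\|_{H^1}\le3\eta\|v\|_{H^1}+o(s)$. Since $\|v_0\|_2=s/6$, it follows that
$$\|T-\mathrm{id}-\nabla\phi/6\|_2\le2\eta s,\qquad s/10\le\mathbb W_2(\gamma,\nu)\le s. \tag{12}$$

**Step 4: Comparison with $\nu_0$.** The density of $\nu$ with respect to $\gamma'=N(0,2I)$ is even and log-concave. By (F4),
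$$\log\frac1{\nu(Q)}\le\log\frac1{\gamma'(Q)}\le Cd\,\mathrm e^{-R^2/4}=o(s^2).$$
So $\nu_Q=\nu(\cdot\mid Q)$ satisfies $\mathbb W_2(\nu_Q,\nu)=o(s)$, by (F1).

The field $\nabla g-\nabla h\circ\Pi$ is $2\eta$-Lipschitz. By (11) and (12), its $L^2(\nu_Q)$ norm is at most $C\eta s$. On $Q$ it equals $\nabla\log(d\nu_Q/d\nu_0)$. Applying (F1) to $\nu_0$ gives
$$\mathbb W_2(\nu,\nu_0)\le C\eta s. \tag{13}$$

**Conclusion of Theorem 3.1.** Choose $\eta\le\delta$ small enough in terms of $\delta$, and then fix $D$. The Hessian bound follows from Step 1. Parts 1 and 3 follow from (12), with $p=\phi/6$.

For part 2, Theorem 3.6, Lemma 2.3 and (13) bound both quantities by
$$C\eta^2s^2+C\varepsilon d+1\le C\eta^2\,\mathbb W_2^2(\gamma,\nu).$$

For part 4, take $f_\natural=\frac12|\cdot|^2+g/6$. It is $\frac12$-strongly convex, and $\|\nabla f_\natural-T\|_2\le3\eta s$ by (11) and (12). Apply (1) to the coupling $(X,T(X))$. The iteration is (10), which costs $O(Dd)$ operations per step.

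**Conclusion of Theorem 3.2.** Fix a small absolute $\eta$ and take $D=\lfloor d^{1/20}\rfloor$. By (12) and (13), $\mathbb W_2^2(\gamma,\nu_0)\ge s^2/400\ge d/(C\log^{24}d)$. Theorem 3.6 with target $\nu_0$, together with Lemma 2.3, gives $\mathbb W_{2,\mathcal S_N}^2(\gamma,\nu_0)\le Cd^{1-1/240}$ for $N\le\exp(d^{1/11})$. ∎

### B.6 Proof of Corollaries 3.3 and 3.4

**Corollary 3.3.** Put $f_1=\frac18|\cdot|^2+\frac34f$. Adding a quadratic to $f$ corresponds to an infimal convolution of $f^\star$ with a quadratic. Either operation needs $d$ further planar constraints, so $f_1\in\mathcal S_{N+d}$.

Let $\omega=\sqrt2\,\mathbb W_2(S\#\mu,\mu')$, which we may assume finite. Couple $X\sim\mu$ and $Y\sim\mu'$ so that $\mathbb E|S(X)-Y|^2=\omega^2$. Put $V^2=\mathbb E|X-Y|^2\ge2\mathbb W_2^2(\mu,\mu')$.

The function $f_1$ is $\frac14$-strongly convex, with subgradient $(x+3S(x))/4$. By Theorem 3.1 and (1),
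$$\frac{\delta V^2}2\ge\operatorname{val}(f_1,f_1^\star)\ge\frac{V^2}2-\frac{(V+3\omega)^2}8 .$$
Hence $\omega\ge(2\sqrt{1-\delta}-1)V/3\ge V/4$.

**Corollary 3.4.** Part 1 follows from the second statement of Theorem 3.6, with (12) and (13).

For part 2, write $\Delta z=z(x)-z(y)$ for any quantity $z$ computed by the network. Telescope $|x-y|^2-(\Delta f)^2$ through the layers.

- A weight matrix $M$ contributes $\Delta z^\top(I-M^\top M)\Delta z$. This is a sum of squared differences, one for each input coordinate, and each is a kernel of rank at most three.
- A neuron with activation $\varsigma$ contributes $(\Delta z)^2-(\Delta\varsigma(z))^2\ge0$. This kernel has rank at most four.

For $\lambda\in\mathbb R$, put $F=\frac12|\cdot|^2-\lambda f$ and $G=\frac12|\cdot|^2+\lambda f+\frac12\lambda^2$. Then
$$F(x)+G(y)-\langle x,y\rangle=\tfrac12\big(|x-y|^2-(\Delta f)^2\big)+\tfrac12(\Delta f-\lambda)^2 ,$$
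so $(F,G)$ has a certificate of size $2N+d+1$. Apply Theorem 3.1 and optimize over $\lambda$ to get
$$\Big|\int f\,d\gamma-\int f\,d\nu\Big|\le\sqrt{2\delta}\;\mathbb W_2(\gamma,\nu).$$

Finally, condition a $\mathbb W_1$-optimal coupling on $|X-Y|\le2\mathbb W_1$, an event of probability at least $1/2$. Its marginals have relative entropy at most $\log2$ with respect to $\gamma$ and $\nu$. By (F1), $\mathbb W_2\le\sqrt2\,\mathbb W_1+C$. Since $\mathbb W_2^2\ge cd$, this gives $\mathbb W_2\le2\mathbb W_1$ for large $d$, which completes the proof. ∎
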